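# How Reluctant Must Agents Be? The Sharp Convergence Threshold for Hedonic Skill Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedonic skill games model self-interested agents who pool their skills and share the value of the tasks they can perform together. Improvement dynamics in these games may run forever. We ask how reluctant the agents must be for this to stop. If an agent switches coalitions only when her utility grows by more than a factor $\alpha$, which $\alpha$ rules out every cycle? With $k$ skills and arbitrarily many agents, tasks and coalitions, the threshold is $(e+o(1))\,k\ln k$. More precisely, for $k^{\theta}$ agents and tasks requiring at most $\tau\ge2$ skills, it is $(c(\theta)+o(1))(\tau-1)\ln k$. The explicit function $c$ equals $\theta$ for $\theta\le2$ and tends to $e$ as $\theta\to\infty$. The upper bound uses a potential defined by a load-balancing problem, and the lower bound is an explicit family of cycles. As a consequence, agents who receive only bandit feedback can settle in an approximately stable partition of any hedonic skill game within polynomially many rounds.

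## Introduction

Robot teams and crowdsourcing platforms rely on agents with complementary abilities organizing themselves into groups. A plan for such groups is useful only if their membership eventually stops changing.

Hedonic skill games (HSGs) (Gourvès and Monaco 2024, 2025) give a compact model of this situation. A pure Nash equilibrium exists when every agent has one skill or every task needs one skill, but need not exist otherwise. Valizadeh and Telikani (2026) study repeated play in the general case. They measure progress against mixed equilibria, and their learning algorithm calls a subroutine in which agents move whenever they gain more than a small amount $\varepsilon$.

Neither device makes the coalitions settle. Choosing a coalition uniformly at random is already an exact mixed equilibrium of every HSG, and the subroutine can cycle with two agents (Example 1). This suggests the question we study: *how large a gain must agents demand before their moves are guaranteed to end?* Task values can be rescaled, so we measure the gain as a ratio.

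A harmonic potential shows that a ratio of about $(\tau-1)\ln n$ suffices for $n$ agents and tasks of size at most $\tau$. This bound grows without limit in the population, even when the skills are fixed. Our main contribution is the asymptotically exact answer, which does not.

- With $k\ge8$ skills, the ratio $e(1+(\tau-1)\ln k)$ guarantees termination for every population and every order of moves (Theorem 1).
- The harmonic bound is asymptotically optimal up to $n=k^2$ and is too large for $n=k^\theta$ with $\theta>2$. We determine the leading constant for every $\theta$, uniformly in $\tau$. In particular, the constant $e$ cannot be lowered (Theorems 2 and 3).
- With the factor of Theorem 1 and any additive tolerance, a stable partition can be learned from bandit feedback without communication (Theorem 4).

## Related Work

Coalitional skill games are due to Bachrach and Rosenschein (2008). Gourvès and Monaco (2024, 2025) introduced the hedonic version and proved that deciding the existence of a Nash stable outcome is NP-complete. They analyzed existence, dynamics and efficiency for singleton agents and singleton tasks. These papers and that of Valizadeh and Telikani (2026) are the closest to ours. We know of no published multiplicative convergence guarantee for general HSGs. Dynamics in other coalition formation models are studied by Augustine et al. (2010) and by Zech and Bullinger (2025).

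Multiplicative improvement thresholds are standard in congestion games (Chien and Sinclair 2011). So are approximate potentials (Chen and Roughgarden 2009; Hansknecht, Klimm, and Skopalik 2014). Feldotto, Leder, and Skopalik (2017) obtain approximate equilibria by comparing $\ell_p$ norms within the potential of Rosenthal (1973). Our potential combines Rosenthal-type sums with the convex load-balancing problem studied by Hajek (1990), a special case of the problem of Fujishige (1980). This combination removes the dependence on the population. Our lower bound uses a classical fact about banded Toeplitz matrices (compare Schmidt and Spitzer 1960), which we prove in the form we need.

## Preliminaries

Write $[q]=\{1,\dots,q\}$. An HSG has agents $N=[n]$, a set $\mathcal S$ of $k$ skills, and a finite set $M$ of tasks. Agent $i$ holds a non-empty set $S_i\subseteq\mathcal S$. Task $j$ requires a non-empty set $S_j\subseteq\mathcal S$ and has value $v(j)>0$. We call $|S_j|$ its *size* and $w_j=v(j)/|S_j|$ its *value per skill*. Throughout, $\tau\ge2$ is an upper bound on task sizes.

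For $C\subseteq N$, let $n_s(C)$ count the members holding skill $s$. Let $\mathbf M(C)$ be the set of tasks whose required skills are all present in $C$. A member $i\in C$ has utility

$$u_i(C)=\sum_{j\in\mathbf M(C)}\ \sum_{s\in S_j\cap S_i}\frac{w_j}{n_s(C)}.$$

The largest such utility is denoted $u_{\max}$. Each agent chooses a label $x_i\in[q]$, where $q\le n$, and agents with equal labels form a coalition. We write $C_\ell(\mathbf x)$ for the coalition with label $\ell$, and $u_i(\mathbf x)=u_i(C_{x_i}(\mathbf x))$.

**Stability Concepts.** We use the following relaxation of Nash stability.

**Definition 1.** Let $\alpha\ge1$ and $\varepsilon\ge0$. A switch of agent $i$ to label $\ell$ is an *$(\alpha,\varepsilon)$-move* if

$$u_i(\ell,\mathbf x_{-i})>\alpha\,u_i(\mathbf x)+\varepsilon .$$

A profile with no such move is *$(\alpha,\varepsilon)$-stable*. We omit $\varepsilon$ when it is zero. An *$\alpha$-cycle* is a non-empty sequence of $\alpha$-moves that returns to its first profile.

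**Definition 2.** The *convergence threshold* $\alpha^*(n,k,\tau)$ is the infimum of the $\alpha\ge1$ for which no HSG with at most $n$ agents, at most $k$ skills and task sizes at most $\tau$ has an $\alpha$-cycle.

Mixed equilibria do not capture this kind of stability. If the other agents choose labels independently and uniformly, all labels give agent $i$ the same expected utility. The uniform profile is therefore always an exact mixed equilibrium, although it redraws the coalitions in every round.

The following game is of the familiar run-and-chase type.

**Example 1.** Let $q\ge2$, and let a single task of value $1$ require $\tau$ skills. Agent 1 holds all of them, and the other agents hold all but the first. An agent separated from agent 1 earns $0$ and gains by joining her. If everyone is together, agent 1 earns $(n+\tau-1)/(n\tau)$ and would earn $1$ alone. Hence no profile is $\alpha$-stable for $\alpha<n\tau/(n+\tau-1)$.

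For $n=\tau=2$, some agent can gain $1/4$ in every profile. Given exact utilities and $\varepsilon<1/4$, the $\varepsilon$-best-response subroutine of Valizadeh and Telikani (2026) thus never meets its stopping condition. The proof of their Theorem 1 assumes that a deviation leaves the other utilities unchanged, which fails here. We use none of their theorems.

## Convergence Guarantees

Fix $p\in[1,2]$ and let $\zeta_p(r)=\sum_{a=1}^r a^{-p}$. Give each task $j\in\mathbf M(C)$ the weight

$$W_j(C)=w_j\sum_{s\in S_j}\zeta_p(n_s(C)),$$

and give all other tasks weight $0$. A *split* $z$ divides each task among its skills: $z_{js}\ge0$, $\sum_s z_{js}=1$, and $z_{js}=0$ for $s\notin S_j$. The *load* of skill $s$ is $\sum_j z_{js}W_j(C)$. Define

$$\varphi(C)=\min_z\sum_{s\in\mathcal S}\Big(\sum_j z_{js}W_j(C)\Big)^p,\qquad \Phi(\mathbf x)=\sum_{\ell\in[q]}\varphi(C_\ell(\mathbf x)).$$

For $p=1$ the split is irrelevant, and $\Phi$ is Rosenthal's harmonic potential restricted to executable tasks. For $p>1$ the weights stay bounded as the population grows. The next two lemmas show that an agent's marginal contribution to $\varphi$ is comparable to the $p$-th power of her utility. In both, $i\in C$, $C'=C\setminus\{i\}$ and $n_s=n_s(C)$.

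**Lemma 1.** $\varphi(C)-\varphi(C')\ge k^{1-p}\,u_i(C)^p$.

*Proof.* For $j\in\mathbf M(C)$, let $g_j=w_j\sum_{s\in S_j\cap S_i}1/n_s$ be the share of agent $i$, and let $\Delta_j=W_j(C)-W_j(C')$. Then

$$\Delta_j\ge w_j\sum_{s\in S_j\cap S_i}n_s^{-p}.$$

This is an equality if $j\in\mathbf M(C')$. Otherwise $\Delta_j=W_j(C)$, which contains all the terms on the right. Since $W_j(C)\ge w_j|S_j|$, Hölder's inequality gives

$$g_j\le\Delta_j^{1/p}\,W_j(C)^{1-1/p}.\tag{1}$$

Let $z$ be an optimal split for $C$. With sums over $\mathbf M(C)$, put

$$y_s=\sum_j z_{js}W_j(C),\qquad d_s=\sum_j z_{js}\Delta_j,\qquad G_s=\sum_j z_{js}g_j.$$

Then $0\le d_s\le y_s$ and $\sum_sG_s=u_i(C)$. By (1) and a second application of Hölder's inequality, $G_s^p\le d_sy_s^{p-1}$. Using the same split for $C'$, we obtain

$$\varphi(C)-\varphi(C')\ge\sum_s\big(y_s^p-(y_s-d_s)^p\big)\ge\sum_sd_sy_s^{p-1}\ge\sum_sG_s^p\ge k^{1-p}u_i(C)^p.\qquad\square$$

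**Lemma 2.** *Let $Y=1+(\tau-1)\zeta_p(n)$. Then $\varphi(C)-\varphi(C')\le Y^p\,u_i(C)^p$.*

*Proof.* Let $A_s$ be the sum of $w_j$ over the tasks $j\in\mathbf M(C)$ that require $s$. Then $u_i(C)=\sum_{s\in S_i}A_s/n_s$. Put $X=\tau\zeta_p(n)$. The weighted AM–GM inequality, with $p\le2\le\tau$, gives

$$(pX^{p-1})^{1/p}\le1+(1-1/p)X\le1+X/2\le Y.\tag{2}$$

Distribute the weights $W_j(C')$ optimally, and extend this to a distribution of the weights $W_j(C)$ as follows.

- If $j\in\mathbf M(C')$, add $w_jn_s^{-p}$ to each $s\in S_j\cap S_i$. All these skills have $n_s\ge2$.
- If $j\in\mathbf M(C)\setminus\mathbf M(C')$, some $s\in S_j\cap S_i$ has $n_s=1$. Place the whole weight $W_j(C)\le Yw_j$ on one such skill.

Only skills in $S_i$ change load. If $n_s=1$, the new load is at most $YA_s$, because no task in $\mathbf M(C')$ requires $s$. If $n_s\ge2$, the load grows by at most $A_sn_s^{-p}$ and ends at most $XA_s$. Its $p$-th power therefore grows by at most

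$$p(XA_s)^{p-1}A_sn_s^{-p}\le Y^p(A_s/n_s)^p,$$

by (2). Altogether,

$$\varphi(C)-\varphi(C')\le Y^p\sum_{s\in S_i}(A_s/n_s)^p\le Y^pu_i(C)^p.\qquad\square$$

**Theorem 1.** *Let $p\in[1,2]$ and*

$$\alpha\ge\alpha_p:=k^{1-1/p}\big(1+(\tau-1)\zeta_p(n)\big).$$

*Then every sequence of $\alpha$-moves is finite, so an $\alpha$-stable profile exists. For $\varepsilon>0$, every sequence of $(\alpha,\varepsilon)$-moves has length at most $n(\alpha_pu_{\max}/\varepsilon)^p$. If $k\ge8$, then $p$ can be chosen so that*

$$\alpha_p\le e\big(1+(\tau-1)\ln k\big).$$

*Proof.* Suppose a move changes the mover's utility from $u$ to $u'$. Apply Lemma 2 to the coalition she leaves and Lemma 1 to the one she joins. The change in $\Phi$ is at least

$$k^{1-p}(u')^p-Y^pu^p=k^{1-p}\big((u')^p-(\alpha_pu)^p\big).$$

This is positive for an $\alpha$-move, which proves finiteness. For an $(\alpha,\varepsilon)$-move it exceeds $k^{1-p}\varepsilon^p$. Building each coalition one agent at a time and applying Lemma 2 gives $0\le\Phi\le nY^pu_{\max}^p$, and the length bound follows.

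For $k\ge8$, take $p=\ln k/(\ln k-1)\in(1,2]$. Then $k^{1-1/p}=e$ and $\zeta_p(n)\le p/(p-1)=\ln k$. $\square$

## Cycles and the Sharp Threshold

The two factors in $\alpha_p$ correspond to two real effects. First, many workers with distinct skills can gather in one coalition, making it far more valuable to a newcomer than to any of them. Second, successive newcomers receive roughly $1/2,1/3,1/4,\dots$ of that value on arrival. Early places can thus attract a few much richer agents, while late places attract many poorer ones. We build a game with many levels of wealth in which these flows sustain each other. The following lemma supplies the proportions.

For integers $1\le D\le D'$, let

$$\Lambda(D,D')=\min_{x\in\mathbb R}\sum_{d=-D}^{D'}e^{-xd}.$$

**Lemma 3.** *If $0<\lambda<\Lambda(D,D')$, there are an integer $L$ and positive numbers $\mu_1,\dots,\mu_L$ such that*

$$\sum_{J\in[L]:\ -D\le J-I\le D'}\mu_J\ \ge\ \lambda\mu_I\qquad\text{for all }I\in[L].\tag{3}$$

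*Proof.* Let $x$ attain the minimum $\Lambda$. The random walk that takes step $d\in\{-D,\dots,D'\}$ with probability $e^{-xd}/\Lambda$ has mean zero. A mean-zero random walk on $\mathbb Z$ is recurrent (Chung and Fuchs 1951), so its return probabilities have an infinite sum. Hence, for some $\nu\ge1$, it is at the origin after $\nu$ steps with probability at least $(\lambda/\Lambda)^\nu$.

Each sequence of $\nu$ steps summing to zero has probability $\Lambda^{-\nu}$. There are therefore at least $\lambda^\nu$ such sequences, and all stay in $[-\nu D',\nu D']$.

Put $L=2\nu D'+1$, and let $A$ be the $L\times L$ matrix with $A_{IJ}=\mathbf 1\{-D\le J-I\le D'\}$. The middle diagonal entry of $A^\nu$ is at least $\lambda^\nu$, so $A$ has spectral radius at least $\lambda$. Since $A$ is irreducible, its Perron eigenvector is positive, and it satisfies (3). $\square$

**Theorem 2.** *Fix $\eta\in(0,1)$, integers $\Gamma\ge3$ and $1\le D\le D'$, and $0<\lambda<\Lambda(D,D')$. Let $R$ be a sufficiently large integer and put $Q=e^{\eta R}$. For every integer $b\ge1$, there is an HSG with at most $Q^{D+D'+4}$ agents, at most $\Gamma b+Q^{D+3}$ skills and tasks of size $(\Gamma-2)b+1$ that has an $\alpha$-cycle for*

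$$\alpha=(1-\eta)^2(\Gamma-2)\,b\,\lambda\ln Q .$$

*Proof.* Take $L$ and $\mu$ from Lemma 3, and let $\kappa=\max_I\mu_I/\min_I\mu_I$. Asymptotic notation refers to $R\to\infty$ and does not depend on $b$. Set

$$\beta=\alpha/b,\qquad H=LR,\qquad K=\lceil Q^{D+2}\rceil,\qquad Z=\lceil2(H+1)\kappa Q^{D'+1}\rceil .$$

Both $\beta$ and $H$ are $\Theta(R)$. Write $w_h=e^{\eta h}$. The *levels* are the integers $h\in[H]$, and level $h$ has *period* $T_h=w_h/\mu_{\lceil h/R\rceil}$.

Say that level $g$ *serves* level $h$ if $-D\le\lceil g/R\rceil-\lceil h/R\rceil\le D'$. In that case $-(D+1)R<g-h<(D'+1)R$. It follows that $T_g<\kappa Q^{D'+1}T_h$, and so

$$ZT_h>(H+1)(T_h+T_g).\tag{4}$$

When $g$ serves $h$, define the set of *ranks*

$$\mathcal R_{g,h}=\Big\{r\in\mathbb Z:\ \frac{Kw_g}{\beta w_{h+1}}<r\le\frac{Kw_g}{\beta w_h}\Big\}.$$

The lower endpoint is at least $Q/\beta$, which tends to infinity. Thus all ranks are at least $3$, and uniformly in $g$ and $h$,

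$$|\mathcal R_{g,h}|=(1+o(1))(1-e^{-\eta})\frac{Kw_g}{\beta w_h}.\tag{5}$$

*Step 1: the game.* A *color* is an element of $\mathbb Z/\Gamma\mathbb Z$. Color $\gamma$ *needs* every color except $\gamma$ and $\gamma-1$. A *type* is a pair $(\gamma,h)$ of a color and a level.

- **Skills.** Each color $\gamma$ has its own block $B_\gamma$ of $b$ skills. Each type has $K$ further skills, called its *keys*.
- **Tasks.** Each key of type $(\gamma,h)$ has one task, with value per skill $w_h$. The task requires that key and the blocks of all colors needed by $\gamma$.
- **Workers.** Each type $(\gamma,h)$ has $Z$ *crews* of $K$ workers. A crew has one worker for each key of the type. That worker holds the key and $B_\gamma$.
- **Hosts.** Each type $(\gamma,h)$ has $2Z$ labels, called *sites*. Each site contains one host, who holds the blocks of all colors needed by $\gamma$ and never moves.

There are $\Gamma HK=O(RQ^{D+2})$ keys and $\Gamma HZ(K+2)=O(R^2Q^{D+D'+3})$ agents. The size bounds therefore hold for large $R$, and there are fewer labels than agents.

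*Step 2: shifts and slots.* We describe the moves by a timetable on the real line. For each type $(\gamma,g)$ and each $t\in\mathbb Z$, *shift* $t$ of that type occupies the interval $[tT_g,(t+H+1)T_g)$. It uses crew $t\bmod Z$ and site $t\bmod 2Z$ of the type.

A shift consists of $H+1$ half-open phases of length $T_g$. The first $H$ belong to the levels $H,H-1,\dots,1$, in that order. The last is the *departure phase*.

Suppose $g$ serves $h$ and $\gamma$ needs $\gamma'$. During its phase for level $h$, the shift offers one *slot* for type $(\gamma',h)$ for each rank in $\mathcal R_{g,h}$. These slots occur in increasing order of rank, with spacing $T_g/|\mathcal R_{g,h}|$, starting at the beginning of the phase. Consequently, the ranks that a shift offers to any one color increase strictly with time.

We claim that every half-open interval of length $T_h$ contains at least $K$ slots for type $(\gamma',h)$. Exactly $\Gamma-2$ colors $\gamma$ need $\gamma'$. For each of them and each $g$ serving $h$, the shifts of type $(\gamma,g)$ together offer such a slot at every integer multiple of $T_g/|\mathcal R_{g,h}|$. By (5), (3) and $1-e^{-\eta}\ge\eta(1-\eta)$, the number of slots in the interval is at least

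$$\begin{aligned}
(\Gamma-2)\sum_{g\text{ serves }h}\Big(\frac{|\mathcal R_{g,h}|\,T_h}{T_g}-1\Big)
&\ge(1-o(1))\frac{(\Gamma-2)(1-e^{-\eta})R\lambda}{\beta}\,K-\Gamma H\\
&\ge\frac{1-o(1)}{1-\eta}\,K\ \ge\ K .
\end{aligned}$$

*Step 3: the moves.* For every shift, assign its $K$ workers to distinct slots for their type that lie in its departure phase. Departure phases of the same type are disjoint, so no slot is used twice. A worker of type $(\gamma,h)$ in shift $t$ makes two moves.

1. At the time of her slot, she moves to the site of the shift offering it and becomes a *visitor* there.
2. When the visited shift ends, she moves to the site of her crew's next shift, $t+Z$.

By (4), her second move occurs strictly between $tT_h$ and $(t+Z)T_h$. Every worker therefore has a well-defined trajectory.

In particular, the crew of shift $t$ assembles during $((t-Z)T_h,tT_h)$. The previous shift at that site is $t-2Z$, and it ends before this interval because $Z>H+1$. Each use of a site thus proceeds in strict order: the crew joins the lone host, the visitors arrive, the crew leaves, and the visitors leave. Simultaneous moves may be executed in any order without affecting this description.

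*Step 4: every move is an $\alpha$-move.* Consider a site of type $(\gamma,g)$. Nobody there holds a skill of $B_{\gamma-1}$. A visitor has a color $\gamma'\notin\{\gamma,\gamma-1\}$, and such a color needs $\gamma-1$. The task of her key is therefore not executable.

The executable tasks are exactly those of the crew members present. These tasks do not require $B_\gamma$, and each of their keys has a single holder at the site. Every crew member present thus has utility exactly $w_g$.

Now let a worker of type $(\gamma',h)$ take a slot of rank $r$ at this site. Before moving she is a crew member at her own site, with utility $w_h$. On arrival she finds all $K$ tasks executable. Ranks start at $3$ or later and increase, so at most $r-2$ visitors of her color are present, including herself. Counting the host, fewer than $r$ agents hold each skill of $B_{\gamma'}$. Her new utility therefore exceeds

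$$\frac{bKw_g}{r}\ge b\beta w_h=\alpha w_h .$$

At her second move, the crew of the visited site has left. Her utility rises from $0$ to $w_h$, so this is an $\alpha$-move too.

Every bounded time interval contains finitely many moves. The moves after time $0$ form an infinite sequence of $\alpha$-moves in a finite game, so some profile repeats. $\square$

The zero utilities are inessential. Add one skill held by everyone, with a singleton task of sufficiently small value. All utilities become positive, and the finitely many strict inequalities along the cycle persist.

To match the two bounds, define for $\theta\in(0,\infty]$

$$c(\theta)=\min_{x\ge0}\int_0^\theta e^{x(1-t)}\,dt .$$

For finite $\theta$, the integral is convex in $x$ and has derivative $\theta-\theta^2/2$ at $x=0$. Hence $c(\theta)=\theta$ for $\theta\le2$. For $\theta>2$, its minimum over all real $x$ is attained at a positive $x$, and $c(\theta)<\theta$. For instance, $c(3)\approx2.52$. Finally, $c(\theta)$ increases to $c(\infty)=\min_{x>0}e^x/x=e$.

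**Theorem 3.** *Let $k\to\infty$ and $\ln n/\ln k\to\theta\in(0,\infty]$. Then, uniformly over $2\le\tau\le k$,*

$$\alpha^*(n,k,\tau)=\big(c(\theta)+o(1)\big)(\tau-1)\ln k .$$

*In particular, the threshold over all HSGs with $k$ skills is $(e+o(1))\,k\ln k$.*

*Proof.* For $\theta=\infty$, the upper bound is the last statement of Theorem 1. For finite $\theta$, let $x$ attain $c(\theta)$ and take $p=1+x/\ln k$. Then $k^{1-1/p}\le e^x$ and

$$\zeta_p(n)\le1+\int_1^nr^{-p}\,dr=1+\ln k\int_0^{\ln n/\ln k}e^{-xt}\,dt .$$

Thus $\alpha_p\le(c(\theta)+o(1))(\tau-1)\ln k$, and Theorem 1 applies.

For the lower bound we may assume that $\theta$ is finite, since $\alpha^*$ is nondecreasing in $n$ and $c(\theta)\to e$. Let $\omega=\min\{1,\theta/2\}$. Fix $\eta\in(0,1)$ and a large integer $F$, and set

$$D=\lfloor\omega F\rfloor-4,\quad D'=\lfloor(\theta-\omega)F\rfloor-4,\quad\lambda=(1-\eta)\Lambda(D,D'),\quad R=\Big\lfloor\frac{\ln k}{\eta F}\Big\rfloor .$$

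Then $1\le D\le D'$, $Q\le k^{1/F}$ and $\ln Q=(1+o(1))(\ln k)/F$.

If $\tau\le k/4$, take $\Gamma=3$ and $b=\tau-1$. Otherwise take $\Gamma=\lceil4/\eta\rceil$ and $b=\lfloor(\tau-1)/(\Gamma+1)\rfloor$. In both cases, for large $k$,

$$\Gamma b\le\frac{\Gamma}{\Gamma+1}\,k\qquad\text{and}\qquad(1-\eta)(\tau-1)\le(\Gamma-2)b\le\tau-1 .$$

For large $k$, the game of Theorem 2 has at most $\Gamma b+k^{1-1/F}\le k$ skills, at most $k^{\theta-4/F}\le n$ agents, and tasks of size at most $\tau$. Therefore, uniformly in $\tau$,

$$\frac{\alpha^*(n,k,\tau)}{(\tau-1)\ln k}\ge(1-\eta)^4\,\frac{\Lambda(D,D')}{F}-o(1).\tag{6}$$

The ratio $\Lambda(D,D')/F$ is the minimum of the convex function $x\mapsto F^{-1}\sum_{d=-D}^{D'}e^{-xd/F}$. As $F\to\infty$, these functions converge locally uniformly to

$$f(x)=\int_{-\omega}^{\theta-\omega}e^{-xt}\,dt .$$

Since $f(x)\to\infty$ as $|x|\to\infty$, convexity implies that their minima converge to $\min f$.

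If $\theta\le2$, the interval of integration is symmetric, so $\min f=f(0)=\theta=c(\theta)$. If $\theta>2$, then $f(x)=\int_0^\theta e^{x(1-t)}dt$, and again $\min f=c(\theta)$. Letting $F\to\infty$ and $\eta\to0$ in (6) completes the proof. $\square$

## Repeated Play with Bandit Feedback

Suppose now that the game is repeated and $u_{\max}\le1$. In round $t$, agent $i$ observes only a reward in $[0,1]$. Its mean, conditional on the past and on the current profile $\mathbf x^t$, is $u_i(\mathbf x^t)$. Agents share a clock and know their own index, $n$, $q$ and the inputs below. They need not know any skill set or task.

Theorem 1 holds for every order of moves, so the agents can simply take turns. The acceptance threshold rises slightly after each pass, which prevents noise from restarting the process once it has stopped.

**Algorithm 1: Reluctant play**

**Input:** $\alpha\ge1$ and $\varepsilon,\delta\in(0,1]$. Set

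$$P=\lfloor n(2\alpha/\varepsilon)^2\rfloor+1,\qquad\xi=\frac{\varepsilon}{4P},\qquad m_0=\Big\lceil\frac{(1+\alpha)^2}{2\xi^2}\ln\frac{2Pnq}{\delta}\Big\rceil .$$

1. Each agent $i$ picks an arbitrary *base label* $x_i$. She plays her base label whenever it is not her turn.
2. In each pass $s=1,\dots,P$, the agents take turns in index order. On her turn, agent $i$ does the following.
   - She plays each label $\ell$ for $m_0$ rounds and records the average reward $\hat u(\ell)$.
   - If $\max_\ell\hat u(\ell)-\alpha\hat u(x_i)>\varepsilon/2+(2s-1)\xi$, she adopts a maximizing label as her base label.
3. After pass $P$, everyone plays her base label forever.

**Theorem 4.** *Suppose $\alpha\ge\alpha_p$ for some $p\in[1,2]$. For $k\ge8$, one may take $\alpha=e(1+(\tau-1)\ln k)$. With probability at least $1-\delta$, the agents running Algorithm 1 play one fixed $(\alpha,\varepsilon)$-stable profile in all rounds after the first*

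$$O\Big(n^4q\,(\alpha/\varepsilon)^8\log\frac{2n\alpha}{\varepsilon\delta}\Big).$$

*Proof.* The passes take $Pnqm_0$ rounds, which is within the stated bound. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ all $Pnq$ estimates have error at most $\xi/(1+\alpha)$. Assume this event. Every difference $\hat u(\ell)-\alpha\hat u(x_i)$ is then within $\xi$ of its true value.

Each change of base label is therefore an $(\alpha,\varepsilon/2)$-move. By Theorem 1 there are at most $n(2\alpha/\varepsilon)^2<P$ changes, so some pass $s$ contains none. Its base profile $\mathbf x$ satisfies

$$u_i(\ell,\mathbf x_{-i})-\alpha u_i(\mathbf x)\le\varepsilon/2+2s\xi\le\varepsilon\qquad\text{for all }i,\ell .$$

Any later estimate of such a difference at $\mathbf x$ is at most $\varepsilon/2+(2s+1)\xi$. This does not exceed the threshold of any later pass, so the base profile never changes again. $\square$

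We have not optimized the polynomial in this bound.

## Conclusion and Future Work

We determined, including the leading constant, how large a relative gain agents must demand to rule out cycles in hedonic skill games. The threshold grows like $(\tau-1)\ln n$ until the population reaches the square of the number of skills. All further growth of the population raises it by a factor of at most $e/2+o(1)$. The potential behind this bound also lets agents learn a fixed, approximately stable partition from their own rewards.

Our cycles use a chosen order of moves, and those moves need not be best responses. Particular rules may therefore converge for smaller factors, although Example 1 shows that no rule works for all populations with a factor below $\tau$. Finding the threshold for best responses remains open. So does the question of whether every game with $k$ skills has an $O(k)$-stable partition: our results place the optimal factor between $k$ and $ek\ln k$ for $k\ge8$. Finally, our guarantees concern stability alone, and it would be useful to combine them with bounds on social welfare.
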